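# A Direct Proof of the Error Bounds for Polynomial Approximation of Optimization Problems in Lebesgue Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing a linear functional over a ball of $L^q([-1,1])$ under finitely many linear equations. Assume that the constraint functions are linearly independent and that some polynomial is strictly admissible. Devolder, Glineur and Nesterov bounded the error made by restricting the problem to polynomials of degree at most $n$. We derive their bounds, with slightly better constants, from one explicit admissible polynomial. The proof uses no perturbed problem, regularity theorem or duality. Under the same two assumptions, it also gives convergence of the optimal values for every $1\le q\le\infty$.

## Introduction: from finitely many variables to a function

When the vector of unknowns in a linear program becomes a function, sums become integrals. Restricting that function to polynomials gives a finite problem again, and the question is how much the optimal value changes.

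**Earlier work.** Devolder, Glineur and Nesterov [1, 2] answered this question for problems with a norm constraint. Their argument, as presented in [1], has four parts:

- relax the equations of the polynomial problem by a tolerance $\epsilon$;
- compare the relaxed problem with the functional one;
- remove the tolerance by a general Regularity Theorem;
- verify the hypotheses of that theorem, separately for $q=2$ and $q\ne2$.

Mohajerin Esfahani, Sutter, Kuhn and Lygeros [3, §3.2] obtain related estimates for conic programs. They use a minimax theorem, a bound on the dual optimizers, and a projection onto the finite-dimensional ball.

**The approach here.** We allow the best polynomial approximation of an admissible function to violate both the equations and the norm bound. One formula then repairs both violations, and the triangle inequality gives the cost of the repair. The degree of the repair can stay fixed as $n$ grows, so no constant has to be controlled uniformly in $n$.

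The two devices in the formula are classical. Restoring finitely many equations by a small correction goes back at least to Yamabe [4]. Averaging with a strictly admissible point is the standard way to obtain error bounds [5, 6], and, as I recall it, also underlies the Regularity Theorem in [2]. The contribution of this note is the shorter route and its consequences.

**Outline.** Section 1 describes the problem, Section 2 solves its linear equations, Section 3 proves the bounds, and Section 4 concludes.

## 1. The problem and its polynomial restriction

All functions are real and defined on $[-1,1]$. Fix $1\le q\le\infty$ with conjugate exponent $q'$, functions $\gamma,a_1,\dots,a_L\in L^{q'}$ with $L\ge1$, a vector $b\in\mathbb R^L$, and $M>0$. Write $|\cdot|$ for the Euclidean norm, and
$$\langle g,f\rangle=\int_{-1}^1 g(t)f(t)\,dt,\qquad Af=(\langle a_i,f\rangle)_{i=1}^L .$$

A function $f\in L^q$ is *admissible* if $Af=b$ and $\|f\|_q\le M$. Let $\pi^n$ be the space of polynomials of degree at most $n$. The two optimal values are
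$$F=\inf\{\langle\gamma,f\rangle: f\text{ admissible}\},\qquad P_n=\inf\{\langle\gamma,p\rangle: p\in\pi^n\text{ admissible}\}.$$
Clearly $F\le P_n$. We seek an upper bound on $P_n$ in terms of
$$E_n(f)_q=\min_{p\in\pi^n}\|f-p\|_q .$$

**Hypotheses**, assumed throughout:

- **(H1)** The functions $a_1,\dots,a_L$ are linearly independent.
- **(H2)** Some polynomial $\hat p$ satisfies $A\hat p=b$ and $\|\hat p\|_q<M$.

## 2. Solving the linear equations in polynomials

Let $L_j$ be the orthonormal Legendre polynomials, and let $S_mg=\sum_{j=0}^m\langle g,L_j\rangle L_j$. In this basis, $A$ restricted to $\pi^m$ has matrix $A_m=(\langle a_i,L_j\rangle)_{i,j}$. The matrix $G_m=A_mA_m^T$ has entries
$$(G_m)_{ik}=\langle a_i,S_ma_k\rangle=\langle S_ma_i,S_ma_k\rangle .$$
The constants of [1] are
$$\sigma_m^2=\lambda_{\min}(G_m),\qquad R_m=\min\{\|p\|_q:p\in\pi^m,\ Ap=b\},$$
$$\alpha=\Big(\sum_i\|a_i\|_{q'}^2\Big)^{1/2},\qquad \beta_m=\Big(\sum_i\|S_ma_i\|_q^2\Big)^{1/2}.$$
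(The slides [1] print $\|p\|_2$ in the definition of $R_m$ even when $q\neq2$. We read this as a misprint: their use of $M-R_m$ requires the $q$-norm, and with the $2$-norm this difference can be negative.)

Call $m$ *regular* if $\sigma_m>0$ and $R_m<M$. For regular $m$, put
$$K_m=\frac{2M}{M-R_m},\qquad \kappa_m=\frac{\alpha\beta_m}{\sigma_m^2}.$$

Every large $m$ is regular. Indeed, (H2) gives $R_m<M$ for $m\ge\deg\hat p$. The subspaces $\ker G_m=\{y:\sum_i y_ia_i\perp\pi^m\}$ of $\mathbb R^L$ decrease with $m$. Their intersection is $\{0\}$ by (H1), since an integrable function orthogonal to all polynomials vanishes. Hence they are eventually $\{0\}$.

For regular $m$ and $d\in\mathbb R^L$, set $y=G_m^{-1}d$ and $w=\sum_k y_kS_ma_k\in\pi^m$. Then $Aw=G_my=d$ and $|y|\le|d|/\sigma_m^2$. Since $\|w\|_q\le\beta_m|y|$ and $\|w\|_2^2=y^TG_my=y^Td$, we have
$$Aw=d,\qquad \|w\|_q\le\frac{\beta_m}{\sigma_m^2}\,|d|,\qquad \|w\|_2\le\frac{|d|}{\sigma_m}. \tag{1}$$

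## 3. Convergence of the values

**Goal.** Bound $P_n-F$.

**Method.** Turn an arbitrary polynomial into an admissible one (Step 1). Then apply this to a best approximation (Step 2).

### Step 1: an explicit admissible polynomial

**Lemma.** *Let $m$ be regular, $n\ge m$ and $p\in\pi^n$. Let $w$ be the polynomial in (1) for $d=b-Ap$, and let $\eta=\max\{\|p\|_q-M,\,0\}$. Then*
$$P_n\le\langle\gamma,p\rangle+\|\gamma\|_{q'}\big(K_m\|w\|_q+(K_m-1)\eta\big). \tag{2}$$

*Proof.* Choose $h\in\pi^m$ with $Ah=b$ and $\|h\|_q=R_m$, and define
$$v=\frac{p+w+\lambda h}{1+\lambda},\qquad \lambda=\frac{\eta+\|w\|_q}{M-R_m}.$$
Then $v\in\pi^n$ is admissible, because $Av=b$ and
$$(1+\lambda)\|v\|_q\le M+\eta+\|w\|_q+\lambda R_m=(1+\lambda)M.$$
Moreover $v-p=w+\lambda(h-v)$, so
$$\|v-p\|_q\le\|w\|_q+\lambda(M+R_m)=K_m\|w\|_q+(K_m-1)\eta.$$
Now (2) follows from $P_n\le\langle\gamma,v\rangle$ and Hölder's inequality. ∎

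### Step 2: the error bounds

**Theorem.** *Assume (H1) and (H2). Let $m$ be regular, $n\ge m$, and $f$ admissible. For every $1\le q\le\infty$,*
$$P_n-\langle\gamma,f\rangle\le K_m(1+\kappa_m)\,\|\gamma\|_{q'}\,E_n(f)_q. \tag{3}$$
*For $q=2$, with $\alpha_n=\big(\sum_iE_n(a_i)_2^2\big)^{1/2}$,*
$$P_n-\langle\gamma,f\rangle\le E_n(f)_2\Big(E_n(\gamma)_2+\frac{\alpha_n}{\sigma_m}\,\|\gamma\|_2\,K_m\Big). \tag{4}$$

*Proof.* Choose $p\in\pi^n$ with $\|f-p\|_q=E:=E_n(f)_q$. We apply the Lemma, noting that $d=A(f-p)$.

For any $q$, Hölder's inequality gives $|d|\le\alpha E$. Together with (1) and $\|f\|_q\le M$, this yields
$$\langle\gamma,p-f\rangle\le\|\gamma\|_{q'}E,\qquad \eta\le E,\qquad \|w\|_q\le\kappa_mE.$$
Substituting in (2) gives (3).

For $q=2$ we have $p=S_nf$, so $\|p\|_2\le M$. Also, for every $g\in L^2$,
$$|\langle g,f-p\rangle|=|\langle g-S_ng,f-p\rangle|\le E_n(g)_2\,E.$$
Taking $g=\gamma$ and $g=a_i$, and using (1), we get
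$$\langle\gamma,p-f\rangle\le E_n(\gamma)_2E,\qquad \eta=0,\qquad \|w\|_2\le\alpha_nE/\sigma_m.$$
Substituting in (2) gives (4). ∎

### The bounds of Devolder, Glineur and Nesterov

The main result of [1] states that, for an optimal solution $f^*$ and every regular $n$,
$$|F-P_n|\le E_n(f^*)_2\Big(E_n(\gamma)_2+\frac{\alpha_n}{\sigma_n}\|\gamma\|_2(1+K_n)\Big)\qquad(q=2),$$
$$|F-P_n|\le 2E_n(f^*)_q\,\|\gamma\|_{q'}\big(1+\kappa_n(1+K_n)\big)\qquad(q\ne2).$$

Both follow from the Theorem with $m=n$ and $f=f^*$, since $F\le P_n$. The first is immediate from (4). For the second, observe that
$$\sigma_n^2\le(G_n)_{11}=\langle a_1,S_na_1\rangle\le\alpha\beta_n .$$
Thus $\kappa_n\ge1$, and
$$K_n(1+\kappa_n)\le2\kappa_nK_n\le2\big(1+\kappa_n(1+K_n)\big).$$

For $q\ne2$, [1] also assumes that $a_i\in L^2$ and $\sup_n\max_i\|S_na_i\|_q<\infty$. Neither assumption is needed here, either for the bounds or for what follows.

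### Convergence and its speed

For an integer $r\ge1$, let $\mathcal C^{r-1,r-1}$ denote, as in [1], the functions of class $C^{r-1}$ whose derivative of order $r-1$ is Lipschitz.

**Corollary.** *Assume (H1) and (H2).*

1. *If $q<\infty$, then $P_n\to F$.*
2. *If $1\le q\le\infty$ and some optimal solution lies in $\mathcal C^{r-1,r-1}$, then $P_n-F=O(n^{-r})$.*
3. *If $q=2$ and $\gamma,a_1,\dots,a_L\in\mathcal C^{r-1,r-1}$, then $P_n-F=O(n^{-2r})$.*

*Proof.* Fix one regular $m$, so that $K_m$, $\kappa_m$ and $\sigma_m$ do not depend on $n$.

1. Polynomials are dense in $L^q$. Hence (3) gives $\limsup P_n\le\langle\gamma,f\rangle$ for every admissible $f$. Take the infimum over $f$ and use $F\le P_n$.

2. Jackson's theorem [7] states that $E_n(g)_\infty=O(n^{-r})$ for $g\in\mathcal C^{r-1,r-1}$. Since $E_n(g)_q\le2^{1/q}E_n(g)_\infty$, the claim follows from (3).

3. Orthogonal projection onto $W=\operatorname{span}(\gamma,a_1,\dots,a_L)$ preserves $Af$ and $\langle\gamma,f\rangle$, and does not increase the norm. The admissible part of $W$ is therefore nonempty and compact, and contains an optimal solution $f^*$. By Jackson's theorem, $E_n(f^*)_2$, $E_n(\gamma)_2$ and $\alpha_n$ are all $O(n^{-r})$. Apply (4). ∎

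This completes the proof of the convergence results of [1].

### A complement for $q=\infty$

For $q=\infty$ and a discontinuous optimal solution, the bound in [1] does not give convergence. The Lemma does, because it accepts any polynomial $p$.

**Proposition.** *Under (H1) and (H2), $P_n\to F$ also for $q=\infty$.*

*Proof.* Fix a regular $m$ and an admissible $f$. The Fejér means of the even function $f(\cos\theta)$ have the form $p_n(\cos\theta)$ with $p_n\in\pi^n$. The Fejér kernel is nonnegative with mean one, so $\|p_n\|_\infty\le M$.

The Fejér means of an integrable periodic function converge to it almost everywhere (the Fejér–Lebesgue theorem [8, Ch. III]). Thus $p_n\to f$ almost everywhere. Since $\gamma,a_i\in L^1$, dominated convergence gives $\langle\gamma,p_n\rangle\to\langle\gamma,f\rangle$ and $Ap_n\to b$.

Apply the Lemma to $p_n$. Here $\eta=0$, and $\|w\|_\infty\to0$ by (1). Hence $\limsup P_n\le\langle\gamma,f\rangle$. Take the infimum over $f$ and use $F\le P_n$. ∎

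## 4. Conclusion: back to finite dimension

**What is obtained.** Under (H1) and (H2), the single polynomial $v=(p+w+\lambda h)/(1+\lambda)$ yields both error bounds of [1] and their rates. It also shows that $P_n\to F$ for all $1\le q\le\infty$, with no assumption on the Legendre partial sums of the $a_i$.

**Further questions.** The Proposition gives no rate. By (2), a rate for $q=\infty$ would follow from polynomials in the ball that reproduce the $L+1$ relevant integrals of an optimal solution with a quantified error. Problems with infinitely many equations would need a substitute for (1).
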